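# The Statistical Leakage Exponent of Constant-Rate Shamir's Secret Sharing in Fixed Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the statistical leakage model of Gupta and Mahdavifar, an adversary observes every share of a secret through an independent channel, and a channel is constrained only by the mutual information between its input and output. We ask how many bits per share Shamir's scheme can afford to leak in this model. Suppose that the field has a fixed characteristic $p$, that the threshold $t$ is at least a constant fraction of the number $N$ of users, and that $N\to\infty$. We show that the critical amount is exactly $\log_2 p$ bits, whatever the fraction, the field size and the evaluation points. For a fixed budget $0<\mu<\log_2p$ per share, the worst-case information leaked about the whole secret is $\delta_p(\mu)^{2t}2^{o(N)}$, where $\delta_p(\mu)<1$ has a single-letter formula. In characteristic $2$ we have $\delta_2(\mu)=1-2h^{-1}(1-\mu)$. Thus the bound that Mrs. Gerber's Lemma gives for $t$ additive shares holds, up to a subexponential factor, although all $N$ shares leak. The channels may be nonlinear, may be noiseless, and may have arbitrarily large output alphabets. The $o(N)$ term is not explicit.

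## I. Introduction

Shamir's scheme [1] distributes a secret among $N$ users so that any $t$ of them can recover it and fewer than $t$ learn nothing. This guarantee does not cover an eavesdropper who learns a little about every share. Gupta and Mahdavifar [2] modeled such an eavesdropper by independent wiretap channels, each with a budget of mutual information.

For $t=N$ in characteristic $2$, they used Mrs. Gerber's Lemma (MGL) [3] to show that the leakage about each bit of a uniform secret decays exponentially. For a general threshold their bound is the sum of the budgets, which grows with $N$. They suggested that a bound exponential in $t$ might be possible.

The difficulty is that there are $\binom Nt$ recovery equations. Each contributes exponentially little, but there are exponentially many of them, and one observation may serve in many equations. The repair scheme of Guruswami and Wootters [4] does exactly this, and for suitable parameters it recovers the entire secret from one bit per share. One might therefore expect the tolerable budget to vanish with the rate $t/N$.

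We show that the tolerable budget does not depend on the rate. In characteristic $2$, at every constant rate, every fixed budget $0<\mu<1$ gives a worst-case leakage of
$$\bigl(1-2h^{-1}(1-\mu)\bigr)^{2t}\,2^{o(N)},$$
while $\mu=1$ reveals a bit of the secret. Up to the factor $2^{o(N)}$, the best attack uses one recovery equation and ignores the other $N-t$ shares. Theorem 2 gives the result for every fixed characteristic, with colluding users and unequal budgets.

Section II collects the tools that we cite. Section III describes the model and earlier work. Section IV states and proves the bounds, and Section V lists some open problems.

## II. Preliminaries

We first describe the shares as a random word in a coset of a Reed–Solomon code, and then recall the decomposition theorem of higher-order Fourier analysis. Throughout, $p$ is a fixed prime on which all constants may depend, $\mathbb F=\mathbb F_{p^l}$, and $\omega=e^{2\pi\mathrm i/p}$. No constant depends on $l$. Logarithms are binary, and $h$ is the binary entropy function. Averages and norms on finite sets use the uniform distribution.

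### A. Shamir's Secret Sharing Scheme

In ShamirSS$(N,t)$, the dealer picks a uniform polynomial $f$ of degree less than $t$ with $f(0)=S$. User $i$ receives $U_i=f(\gamma_i)$, where the $\gamma_i\in\mathbb F$ are distinct and nonzero.

A generalized Reed–Solomon (GRS) code of length $n$ and dimension $k\le n$ is a code $\mathcal C=\{(v_if(\gamma_i))_{i\le n}:\deg f<k\}$ with all $v_i\neq0$. An *$(n,k)$-source* is a uniformly random element $U$ of a coset of such a code. Interpolation gives two facts.

- Any $k$ coordinates of $U$ are independent and uniform.
- Given $U_J$ with $|J|<k$, the other coordinates form an $(n-|J|,k-|J|)$-source. Its code does not depend on the value of $U_J$.

In particular, given the secret and $t'<t-1$ shares, the remaining shares form an $(N-t',t-t'-1)$-source.

### B. Polynomials and Gowers Norms

The *analytic rank* of a $j$-linear form $M$ on a finite $\mathbb F_p$-space is
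$$\operatorname{ar}(M)=-\log\mathbb E\,\omega^{M(y_1,\dots,y_j)}=-\log\Pr[M(y_1,\dots,y_{j-1},\cdot)=0].$$
A nonzero linear form has infinite rank. Analytic rank is subadditive [5].

The Gowers norm $\|\psi\|_{U^j}$ is the $2^j$-th root of the average of a random $j$-fold multiplicative derivative of $\psi$. It is multiplicative on tensor products.

A *polynomial* of degree at most $j$ on an $\mathbb F_p$-space is a map $P$ into $\mathbb R/\mathbb Z$ whose $(j+1)$-fold differences vanish. For $j\geq1$, its $j$-fold difference $\partial^jP$ is a $j$-linear form with values in $\frac1p\mathbb Z/\mathbb Z\cong\mathbb F_p$, and
$$|\mathbb E\,e^{2\pi\mathrm iP}|\le\|e^{2\pi\mathrm iP}\|_{U^j}=2^{-\operatorname{ar}(\partial^jP)/2^j}.\tag{1}$$

**Definition 1.** An additive group $\mathcal P$ of polynomials on the $\mathbb F_p$-space $\mathbb F$ is *$(d,b,r)$-regular* if $|\mathcal P|\le2^b$ and every nonzero $P\in\mathcal P$ has some degree $j\in[1,d]$ with $\operatorname{ar}(\partial^jP)\ge r$.

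Let $H$ be the dual group of $\mathcal P$ and let $\theta:\mathbb F\to H$ be the evaluation map. The characters $\chi_P$ of $H$ satisfy $\chi_P(\theta(x))=e^{2\pi\mathrm iP(x)}$. For a function $\psi$ on $\mathbb F$, write $\psi^\perp=\psi-\mathbb E[\psi\mid\theta]$.

**Theorem 1** (Tao–Ziegler [6], in the form of [7, Theorems 2.12 and 2.21]). *For $d,m\ge1$, $\zeta>0$ and a nondecreasing function $r$, there is $b_0$ with the following property. For any $\psi_1,\dots,\psi_m:\mathbb F\to[0,1]$ there are $b\le b_0$ and a $(d,b,r(b))$-regular group such that $\|\psi_a^\perp\|_{U^{d+1}}\le\zeta$ for all $a$.*

For $F:H\to\mathbb R$, let $F^{\le j}$ be the part of its Fourier expansion with $\deg P\le j$. If $P\in\mathcal P$ has degree at most $j$ and $M=\partial^jP$, let $F^M$ be the part of $F^{\le j}$ consisting of the characters $\chi_{P'}$ with $\partial^jP'=M$. Let $H_j$ be the annihilator of the polynomials in $\mathcal P$ of degree less than $j$. Then
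$$F^M(g)=\mathbb E_{w\in H_j}F(g+w)\overline{\chi_P(w)}.\tag{2}$$
In particular, for $M=0$ we get $F^{\le j-1}$, which is an average of translates of $F$. We use the same notation for products of regular groups, where $P$ and $M$ are tuples.

## III. Statistical Leakage Model

This section fixes the model and places the question among earlier results.

### A. System Model

The adversary knows the shares of a fixed set of $t'<t$ colluding users. Each honest share $U_i$ passes through its own independent channel $W_i$, with output $Z_i$. The only constraint is
$$I(U_i;Z_i)\le\mu_i\qquad\text{for uniform }U_i.$$
For $p=2$, this is the hypothesis of the general-threshold bound in [2], with $\mu_i=l\epsilon_i$. We take the output alphabets to be finite and of arbitrary size. Continuous outputs follow by quantization.

With $\mathbf Z$ denoting the adversary's whole view, the mutual information security metric is
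$$\eta_{\rm MIS}=\max_{P_S}I(S;\mathbf Z).$$
It controls semantic and distinguishing security through $\eta_{\rm SS}\le\eta_{\rm DS}\le\sqrt{2\eta_{\rm MIS}}$ [8]. We write $\eta^*_{\rm MIS}$ for its supremum over all channels that meet the budgets.

### B. Related Prior Work

When $t=N$, the scheme is additive masking up to scaling. In characteristic $2$, Béguinot et al. [9] treated that case with the MGL of Jog and Anantharam for groups of order $2^l$ [10]. Our result is therefore not new for $p=2$ and $t=N$.

Most work on smaller thresholds bounds the length of the leakage and measures statistical distance. Benhamouda et al. [11] conjectured that one bit per share is harmless over prime fields at every constant rate. Klein and Komargodski [12] proved this for sufficiently unbalanced bits. Nguyen [13] and Sun and Wootters [14] reached rates below $1/2$ for arbitrary bits. Zhang, Wang and Kong [15] then proved the conjecture, with the optimal distance $(2/\pi)^te^{o(N)}$. These results concern prime fields, so $p>N$.

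In characteristic $2$, there are results on probes of physical bits [16] and on the Guruswami–Wootters scheme with erroneous helpers [17]. Further work on noisy leakage is listed in [13, Section 1.3]. We know of no published result in which a fixed positive budget of mutual information is tolerated at all constant rates.

The closest work is [15], and Proposition 12 has the same outline: expand in polynomial phases, count the tuples of phases with a non-negligible average, and condition on a few exceptional shares. Their count uses univariate phases and list recovery over prime fields. Here the phases are polynomials in an unbounded number of variables over $\mathbb F_p$, and Section IV-B gives a different count. A budget of mutual information also allows unboundedly many outputs and unbounded likelihood ratios. Lemma 11 and Section IV-D handle these.

## IV. Bounds on Security

The answer is expressed through a problem about a single symbol. Define
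$$\delta_p(\mu)^2=\sup\Bigl\{\mathbb E\bigl|\mathbb E[\omega^X\mid Y]\bigr|^2:\ X\text{ uniform on }\mathbb F_p,\ I(X;Y)\le\mu\Bigr\}.\tag{3}$$

**Theorem 2.** *Fix a prime $p$, $0<R\le1$ and $B\ge1$. Consider ShamirSS$(N,t)$ over $\mathbb F_{p^l}$ with $t'$ colluding users, where $t-t'\ge RN$. Suppose that the budgets of the honest users satisfy $\mu_i\ge1/B$ and $\sum_i\mu_i\le BN$. Let $\Delta$ be the product of the $t-t'$ largest of the numbers $\delta_p(\mu_i)$. Then*
$$\frac{\Delta^2}{2\ln2}\ \le\ \eta^*_{\rm MIS}\ \le\ \log\bigl(1+2^{o(N)}\Delta^2\bigr).$$
*The $o(N)$ term depends only on $p,R,B$. In particular, it is uniform in $l$ and in the evaluation points.*

Section IV-A proves the lower bound. Section IV-B shows that the shares satisfy few approximate relations of bounded complexity. Section IV-C uses this to treat bounded likelihood ratios, and Section IV-D removes the boundedness.

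### A. A Single Share and a Single Recovery Equation

**Lemma 3.** *We have $0<\delta_p(\mu)<1$ for $0<\mu<\log p$, and $\delta_p(\mu)=1$ for $\mu\ge\log p$. For $0\le\mu\le1$, $\delta_2(\mu)=1-2h^{-1}(1-\mu)$.*

*Proof.* Erasure channels give $\delta_p(\mu)^2\ge\min(1,\mu/\log p)$. If the objective in (3) tends to $1$, the posterior of $X$ tends in probability to a point mass, so $I(X;Y)\to\log p$.

For $p=2$, put $m=\mathbb E[(-1)^X\mid Y]$. Then $I(X;Y)=\mathbb E\,\Psi(m^2)$, where
$$\Psi(u)=1-h\Bigl(\frac{1-\sqrt u}2\Bigr)=\frac1{\ln2}\sum_{j\ge1}\frac{u^j}{2j(2j-1)}.$$
This function is increasing and convex. By Jensen's inequality, the binary symmetric channel is optimal. ∎

**Proposition 4.** *The lower bound in Theorem 2 holds.*

*Proof.* Let $S$ be uniform. Take the colluding users together with the $t-t'$ honest users that define $\Delta$. Their shares are independent and uniform, and $S=\sum c_iU_i$ with all $c_i\ne0$.

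Each chosen honest user leaks $X_i=\operatorname{Tr}(c_iU_i)$ through a nearly optimal channel for (3), with output $Y_i$. The other honest users leak nothing. Then
$$\bigl|\mathbb E[\omega^{\operatorname{Tr}S}\mid\mathbf Z]\bigr|=\prod_i\bigl|\mathbb E[\omega^{X_i}\mid Y_i]\bigr|.$$
By Pinsker's inequality, $I(S;\mathbf Z)$ is at least the mean square of the left side divided by $2\ln2$. That mean square can be made arbitrarily close to $\Delta^2$. ∎

For the upper bound we need a version of (3) for functions $\phi:\mathbb F\to\mathbb R$. Put
$$\beta(\phi)=\sup\bigl|\mathbb E[\phi(x)\,\Sigma\,\omega^X]\bigr|.$$
Here $x$ is uniform on $\mathbb F$. The supremum is over finite channels $x\mapsto(X,\Sigma)$ for which $\Sigma$ is a complex number of modulus one and $X$ is uniform on $\mathbb F_p$ and independent of $\Sigma$. Thus $\beta$ is a seminorm with $\beta(\phi)\le\|\phi\|_1$.

**Lemma 5.** *Let a channel $W$ have uniform input $U\in\mathbb F$ and output $Z\sim Q$, with $I(U;Z)\le\mu$. Put $\phi_z(x)=W(z\mid x)/Q(z)$. Then $\mathbb E\,\beta(\phi_Z)^2\le\delta_p(\mu)^2$.*

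*Proof.* For each $z$, choose a channel as in the definition of $\beta$. Apply the one indexed by $Z$ to $U$, obtaining $(X',\Sigma)$. Since $\phi_z$ is the posterior density of $U$, suitable choices make $|\mathbb E[\Sigma\omega^{X'}\mid Z=z]|$ arbitrarily close to $\beta(\phi_z)$.

Let $T$ be independent and uniform on $\mathbb F_p$. Put $X=X'+T$ and $Y=(Z,\Sigma,T)$. Then $X$ is uniform. The chain rule and data processing for relative entropy give
$$I(X;Y)=\log p-H(X'\mid Z,\Sigma)\le\mathbb E_z\,D(P_{U\mid z}\,\|\,P_U)\le\mu.$$
By Jensen's inequality, $\mathbb E|\mathbb E[\Sigma\omega^{X'}\mid Z]|^2\le\mathbb E|\mathbb E[\omega^X\mid Y]|^2\le\delta_p(\mu)^2$. ∎

### B. Relations Among the Shares

We start with linear relations. The next lemma is modeled on the classical fact that long primitive BCH codes are bad [18], and it also works with the Frobenius conjugates of the parity checks.

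**Lemma 6.** *Fix $R>0$ and $b\geq1$. Let $\mathcal C$ be a GRS code of length $n$ and dimension $k\ge Rn$. Let $V_1,\dots,V_n\subseteq\mathbb F$ be $\mathbb F_p$-subspaces of dimension at most $b$. Then $\mathcal C^\perp\cap\prod_iV_i$ has dimension $o(n)$ over $\mathbb F_p$.*

*Proof.* Absorb the multipliers of $\mathcal C$ into the $V_i$. Choose a basis $(v_{i,a})_a$ of each $V_i$, and let $\Omega$ be the set of pairs $(i,a)$. Define $v,x\in\mathbb F^\Omega$ by $v(i,a)=v_{i,a}$ and $x(i,a)=\gamma_i$. Vectors are multiplied coordinatewise.

In these bases, the intersection is a subspace $\mathcal R\subseteq\mathbb F_p^\Omega$ orthogonal to $vx^e$ for $0\le e<k$. Applying Frobenius shows that it is orthogonal to every
$$G_j=\operatorname{span}_{\mathbb F}\{(vx^e)^{p^j}:0\le e<k\}.$$
Let $T_m=G_0+\dots+G_{m-1}$ and let $D_m$ be its codimension. Then $\dim\mathcal R\le D_m\le bn$.

Choose an integer $w\geq0$ with $p^wR\ge1$, and put $L=w+b$ and $A=p^L$. Fix $m$ and put $z=x^{p^m}$. For a subspace $T$, write $T^*=T+zT+\dots+z^{A-1}T$.

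If $j<m$, then $G_j^*$ lies in the span of the vectors $(vx^e)^{p^j}$ with $e<k+Ap^{m-j}$. Hence $\dim T_m^*\le\dim T_m+2Ap^m$.

If $m+w\le j<m+L$, then $G_j^*$ contains $v^{p^j}z^e$ for all $e<kp^{j-m}$, and so for all $e<n$. The vector $z$ takes distinct values on the blocks of $\Omega$ with distinct $i$. By interpolation, $G_j^*$ contains the restriction of $v^{p^j}$ to each block. The Moore determinant of $\mathbb F_p$-independent elements is nonzero, so these restrictions, for $b$ consecutive values of $j$, span the block. Thus $T_{m+L}^*=\mathbb F^\Omega$.

Each dimension added to $T$ adds at most $A$ dimensions to $T^*$. Therefore
$$D_m\le2Ap^m+A(D_m-D_{m+L}).$$
For any $s$, some $m\in\{0,L,\dots,(s-1)L\}$ has $D_m-D_{m+L}\le bn/s$. This gives $\dim\mathcal R\le2A^s+Abn/s$. Since $s$ is arbitrary, the lemma follows. ∎

A multilinear relation of low rank may yield a relation of lower order only at an exponentially small fraction of arguments, and this set of arguments varies with the relation. The next lemma finds arguments that work for many relations at once. It is in the spirit of Flanders' theorem on spaces of low-rank matrices [19]. The proof uses Ruzsa's covering argument and the conditioning argument of Montanari [20] and Raghavendra and Tan [21].

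**Lemma 7.** *For $b,C\ge1$ and $0<\varepsilon\le1$ there are $m$ and $C'$ such that the following holds for large $n$. Let $(M,y)\mapsto My$ be a bi-additive map $\mathcal M\times\mathcal Y\to\Omega$ of finite abelian groups, with $|\mathcal M|\le2^{bn}$. Let $\|\cdot\|:\Omega\to[0,\infty]$ be even and subadditive. Suppose that $\mathcal A\subseteq\mathcal M$ has at least $2^{\varepsilon n}$ elements and that*
$$\Pr_y[\|My\|\le Cn]\ge2^{-Cn}\qquad(M\in\mathcal A).$$
*Then, for at least a fraction $2^{-C'n}$ of the tuples $(y_1,\dots,y_m)\in\mathcal Y^m$, at least $2^n$ tuples $(M_1,\dots,M_m)\in\mathcal M^m$ satisfy $\|\sum_aM_ay_a\|\le C'n$.*

*Proof.* **Step 1: colorings.** For $M\in\mathcal A$, let $W=\{y:\|My\|\le Cn\}$ and take a maximal family of disjoint translates $u+W$. There are at most $2^{Cn}$ of them, and the sets $u+W-W$ cover $\mathcal Y$. This gives a coloring $\pi_M$ of $\mathcal Y$ with at most $2^{Cn}$ colors such that
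$$\pi_M(y)=\pi_M(y')\ \Longrightarrow\ \|M(y-y')\|\le4Cn.\tag{4}$$

**Step 2: making the colors nearly independent.** Put $s=\lceil4b/\varepsilon\rceil$ and $L=\lceil12C/\varepsilon\rceil$. Let $y$ be uniform on $\mathcal Y$. Let $A_1,A_2,\dots$ and the entries of $\mathbf M=(M_1,\dots,M_s)$ be uniform on $\mathcal A$. All these variables are independent. Put
$$\Theta_j=(A_a,\pi_{A_a}(y))_{a\le j},\qquad e_j=H(\pi_{A_{j+1}}(y)\mid\Theta_j,A_{j+1}).$$
The $e_j$ are nonincreasing and lie in $[0,Cn]$. Hence some $j\le Ls$ satisfies
$$I\bigl(\pi_{M_1}(y);\pi_{M_2}(y),\dots,\pi_{M_s}(y)\mid\Theta_j,\mathbf M\bigr)=e_j-e_{j+s-1}\le\varepsilon n/12.$$
Given $\Theta_j$, the element $y$ is uniform on a subset $\mathcal Y_0$, and $\mathbb E\log(|\mathcal Y|/|\mathcal Y_0|)\le jCn$. By Markov's inequality we can fix $\mathcal Y_0$ so that
$$|\mathcal Y_0|\ge2^{-3LsCn}|\mathcal Y|,\qquad\mathbb E\,I_{\mathbf M}\le\varepsilon n/4.$$
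Here $I_{\mathbf M}$ is the mutual information between the first color and the other $s-1$ colors, for fixed $\mathbf M$ and $y$ uniform on $\mathcal Y_0$.

**Step 3: comparison with a sum.** Let $T=M_1+\dots+M_s$. By independence, $\sum_aI(M_a;T)\le H(T)\le bn$. Hence $H(M_1\mid T)\ge3\varepsilon n/4$.

Take $y,y_0$ uniform on $\mathcal Y_0$, independently of each other and of $\mathbf M$. Let $\mathcal E$ be the event that some $y'\in\mathcal Y_0$ has the same $M_1$-color as $y$ and the same $M_a$-color as $y_0$ for all $a\ge2$.

By Jensen's inequality, the support of a joint distribution with mutual information $I$ has mass at least $2^{-I}$ under the product of its marginals. Thus $\Pr[\mathcal E\mid\mathbf M]\ge2^{-I_{\mathbf M}}$. On $\mathcal E$, the element
$$M_1(y-y_0)-T(y'-y_0)=M_1(y-y')-\sum_{a\ge2}M_a(y'-y_0)$$
has norm at most $4sCn$, by (4).

Let $\nu_T(u)$ count the $M\in\mathcal A$ for which $\|Mu-Tw\|\le4sCn$ for some $w\in\mathcal Y$. Using Jensen's inequality again,
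$$\mathbb E\,\nu_T(y-y_0)\ge\mathbb E\frac{\mathbf 1_{\mathcal E}}{P(M_1\mid T)}\ge2^{H(M_1\mid T)-\mathbb EI_{\mathbf M}}\ge2^{\varepsilon n/2}.$$
Fix a value of $T$ attaining this bound, and let $G=\{u:\nu_T(u)\ge2^{\varepsilon n/4}\}$. Since $\nu_T\le2^{bn}$, we have $\Pr[y-y_0\in G]\ge2^{-bn}$ for large $n$. Each value of $y-y_0$ has probability at most $1/|\mathcal Y_0|$. Hence $G$ has density at least $2^{-(b+3LsC)n}$ in $\mathcal Y$.

**Step 4: eliminating the sum.** Put $m=\lceil4(sC+1)/\varepsilon\rceil$ and take $y_1,\dots,y_m\in G$. At least $2^{(sC+1)n}$ tuples $(M'_a)$ admit some $w$ with $\|\sum_aM'_ay_a-Tw\|\le4msCn$.

Write $T$ as a sum of $s$ fixed elements of $\mathcal A$. For at least $2^n$ of the tuples, the corresponding $s$ colors of $w$ are the same. Subtract one of these tuples from each of them. By (4), we obtain $2^n$ tuples whose sums have norm at most $(8m+4)sCn$. So we may take $C'=\max\{m(b+3LsC),12msC\}$. ∎

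For a tuple $M=(M_1,\dots,M_n)$ of $j$-linear forms on $\mathbb F$, define a $j$-linear form on $\mathcal C$ by
$$\widetilde M(y^1,\dots,y^j)=\sum_iM_i(y_i^1,\dots,y_i^j).$$
The *weight* of $M$ is the number of nonzero $M_i$.

**Proposition 8.** *For $j,b,C\geq1$ and $R,\varepsilon\in(0,1]$ there is $r\ge1$ such that the following holds for large $n$. Let $\mathcal C$ be a GRS code of length $n$ and dimension $k\ge Rn$. Let each $\mathcal M_i$ be an $\mathbb F_p$-space of at most $2^b$ $j$-linear forms on $\mathbb F$, whose nonzero members have analytic rank at least $r$. Then at most $2^{\varepsilon n}$ tuples $M\in\prod_i\mathcal M_i$ satisfy $\operatorname{ar}(\widetilde M)\le Cn$.*

*Proof.* For $j=1$, write $M_i(x)=\operatorname{Tr}(c_ix)$. The rank of $\widetilde M$ is finite only if $c\in\mathcal C^\perp$, so Lemma 6 applies.

Let $j\ge2$, and suppose that the set $\mathcal A$ of such tuples is larger. We have
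$$2^{-\operatorname{ar}(\widetilde M)}=\mathbb E_{y\in\mathcal C}\,2^{-\operatorname{ar}(\widetilde M(\cdot,y))}.$$
Hence each $M\in\mathcal A$ satisfies $\operatorname{ar}(\widetilde M(\cdot,y))\le2Cn$ with probability at least $2^{-2Cn}$. Apply Lemma 7 to the map $(M,y)\mapsto\widetilde M(\cdot,y)$, with analytic rank as the norm. This gives $m$ and $C'$, which do not depend on $r$. Let $r'$ be the rank supplied by the induction hypothesis when $j,b,C,\varepsilon$ are replaced by $j-1,bm,2C',1/4$.

For uniform $y^1,\dots,y^m\in\mathcal C$, call $i$ *bad* if some nonzero $(M^1,\dots,M^m)\in\mathcal M_i^m$ has
$$\operatorname{ar}\Bigl(\sum_aM^a(\cdot,y_i^a)\Bigr)<r'.$$
For a fixed nonzero tuple, the mean of $2^{-\operatorname{ar}}$ for this form is $\Pr_u[M^a(u,\cdot)=0\text{ for all }a]\le2^{-r}$. So $i$ is bad with probability at most $2^{bm+r'-r}$. Any $k$ of these events are independent.

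Put $\alpha=\min\{R,1/(2bm)\}$. The probability that at least $\alpha n$ indices are bad is at most $2^n2^{-(r-r'-bm)\alpha n}$. For large $r$, this is less than $2^{-C'n}$. We can therefore fix $y^1,\dots,y^m$ with fewer than $\alpha n$ bad indices and with $2^n$ tuples as in Lemma 7.

At least $2^{n/2}$ of those tuples agree at all bad indices. Taking differences gives at least $2^{n/2}$ tuples that vanish at the bad indices and whose forms on $\mathcal C$ have rank at most $2C'n$.

At a good index, the map $(M^a)\mapsto\sum_aM^a(\cdot,y_i^a)$ is injective, and the nonzero forms in its image $\mathcal M_i'$ have rank at least $r'$. Put $\mathcal M'_i=0$ at bad indices. The induction hypothesis for the spaces $\mathcal M_i'$ allows only $2^{n/4}$ such tuples, a contradiction. ∎

**Corollary 9.** *For $d,b,C\geq1$ and $R,\alpha\in(0,1]$ there is $r$ such that the following holds for large $n$. Let $U$ be an $(n,k)$-source with $k\ge Rn$. Let $\mathcal P_1,\dots,\mathcal P_n$ be $(d,b,r)$-regular, and put $\theta(U)=(\theta_i(U_i))_i$.*

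1. *For $1\le j\le d$ there is a set $\mathcal A_j$ of at most $2^{\alpha n}$ tuples of $j$-linear forms, depending only on the code and the groups. Each has weight at most $\alpha n$ or greater than $k$. If $P\in\prod_i\mathcal P_i$ has all degrees at most $j$ and $\partial^jP\notin\mathcal A_j$, then $|\mathbb E\chi_P(\theta(U))|\le2^{-Cn}$.*
2. *The density $u$ of $\theta(U)$, relative to the uniform distribution on the product of the dual groups, is at most $2^{2d\alpha n}$.*

*Proof.* We may assume $C\ge b$. Let $\mathcal A_j$ consist of the tuples $M=\partial^jP$ with $\operatorname{ar}(\widetilde M)\le2^dCn$. Proposition 8 bounds its size. If $M$ has weight at most $k$, independence gives $\operatorname{ar}(\widetilde M)=\sum_i\operatorname{ar}(M_i)$. This proves the claim about weights once $r\ge2^dC/\alpha$.

Let $a+\mathcal C$ be the coset of $U$. The polynomial $y\mapsto\sum_iP_i(a_i+y_i)$ on $\mathcal C$ has $j$-fold difference $\widetilde M$. So (1) completes part 1.

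Since $u\ge0$, formula (2) gives $|u^M|\le u^{\le j-1}$. The characters with $\partial^jP\notin\mathcal A_j$ contribute at most $2^{bn}2^{-Cn}\le1$ to $u^{\le j}$. Hence
$$\max u^{\le j}\le2^{\alpha n}\max u^{\le j-1}+1.$$
Part 2 follows, because $u^{\le0}=1$ and $u^{\le d}=u$. ∎

### C. Bounded Likelihood Ratios

The next inequality is the product form of the generalized von Neumann inequality, which Nguyen [13] used over prime fields. We include the proof.

**Lemma 10.** *Let $U$ be an $(n,k)$-source with $(d+1)k\ge2n$, and let $|I|\le k/2$. For any $\psi_i:\mathbb F\to[-1,1]$,*
$$\Bigl|\mathbb E\prod_i\psi_i(U_i)\Bigr|\le\prod_{i\in I}\|\psi_i\|_{U^{d+1}}.$$

*Proof.* Split the complement of $I$ into sets $J_0,\dots,J_d$ of size at most $k-|I|$. Choose linear maps $\sigma_a:\mathbb F^I\to\mathcal C$ such that $\sigma_a(w)$ equals $w$ on $I$ and vanishes on $J_a$. Replace $U$ by $U+\sum_a\sigma_a(w_a)$ with independent uniform $w_a$. This does not change its law.

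For fixed $U$, the factors indexed by $J_a$ do not depend on $w_a$. Applying Cauchy–Schwarz once for each $a$ removes them and leaves $\|\bigotimes_{i\in I}\psi_i\|_{U^{d+1}}$. ∎

A channel gives one likelihood function for each output. We need a single group that serves all outputs on average, and a single value of $b$ that serves most users. All random functions below take finitely many values.

**Lemma 11.** *For $d\geq1$, $\zeta,\alpha\in(0,1)$ and a nondecreasing function $r$, there is $b_1$ with the following property. For any random functions $\phi_1,\dots,\phi_n:\mathbb F\to[0,1]$, there is $b\le b_1$ such that all but at most $\alpha n$ indices $i$ admit a nonrandom $(d,b,r(b))$-regular group with*
$$\bigl\|\mathbb E[\phi_i^\perp\otimes\phi_i^\perp]\bigr\|_{U^{d+1}(\mathbb F^2)}\le\zeta.\tag{5}$$

*Proof.* First consider one random function $\phi$. By sampling, it has realizations $\psi_1,\dots,\psi_m$ with
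$$\Bigl\|\mathbb E[\phi\otimes\phi]-\frac1m\sum_a\psi_a\otimes\psi_a\Bigr\|_2\le m^{-1/2}.$$
Apply Theorem 1 to them with error $\zeta/2$. Since $\perp$ is an orthogonal projection,
$$\mathbb E[\phi^\perp\otimes\phi^\perp]=\frac1m\sum_a\psi_a^\perp\otimes\psi_a^\perp+\rho,\qquad\|\rho\|_2\le m^{-1/2},\quad|\rho|\le2.$$
The first term has Gowers norm at most $\zeta/2$. So does $\rho$ for large $m$, since $\|\rho\|_{U^{d+1}}\le2\|\rho\|_1^{1/2^{d+1}}$. Thus, for every nondecreasing $r$, one function satisfies (5) with some $b\le b_0(r)$.

Now associate with each random function, over any field of characteristic $p$, a sequence $\sigma\in\{0,1\}^{\mathbb N}$. Set $\sigma_b=1$ if no $(d,b,r(b))$-regular group satisfies (5). Let $\mathcal X$ be the closure of the set of these sequences in the product topology.

Every $\sigma\in\mathcal X$ has finitely many ones. Otherwise, let $b^+$ be the first position at or after $b$ where $\sigma$ is one. Apply the first paragraph to the function $b\mapsto r(b^+)$, obtaining $b_0$. Take a random function whose sequence agrees with $\sigma$ up to position $b_0^+$. For some $b\le b_0$, it admits a $(d,b,r(b^+))$-regular group satisfying (5). That group is also $(d,b^+,r(b^+))$-regular, which contradicts $\sigma_{b^+}=1$.

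If the lemma failed for every $b_1$, the empirical distributions of the counterexamples would have a weak limit point $\lambda$ on the compact space $\mathcal X$. It would satisfy $\lambda(\sigma_b=1)\ge\alpha$ for all $b$. This contradicts dominated convergence. ∎

In what follows, $\|\cdot\|_{L^2}$ is the root mean square over the randomness of the functions $\phi_i$.

**Proposition 12.** *Fix $R,\beta_0\in(0,1]$ and $K\ge1$. Let $U$ be an $(n,k)$-source with $k\ge Rn$. Let $\phi_i:\mathbb F\to[0,K]$ be independent random functions with $\mathbb E_x\phi_i\le1$ and $\|\beta(\phi_i)\|_{L^2}\le\beta_i$, where $\beta_0\le\beta_i\le1$. Let $\Pi$ be the product of the $k$ largest $\beta_i$. Then*
$$\Bigl\|\mathbb E_U\prod_i\phi_i(U_i)-\prod_i\mathbb E_x\phi_i\Bigr\|_{L^2}\le2^{o(n)}\,\Pi,$$
*where the $o(n)$ term depends only on $p,R,\beta_0,K$.*

*Proof.* **Parameters.** Put $d=\lceil2/R\rceil$. Fix $\alpha>0$ with $(d+2)\alpha\le R/4$, and then $\zeta>0$ with $(d+3)K\zeta^{\alpha/2}\le\beta_0$. For each $b$, choose $C$ with $2^{b-C}K\le\beta_0^2$. Choose a nondecreasing $r(b)$ that is large enough for two purposes.

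- Corollary 9 holds with the parameters $d,b,C,R/2,\alpha$.
- For a $(d,b,r(b))$-regular group and uniform $x$, the law of $\theta(x)$ is within total variation distance $\alpha/(4K)$ of uniform. This is possible by (1).

Apply Lemma 11 to the functions $\phi_i/K$, and give the trivial group to the exceptional indices. Since $b\le b_1$, one lower bound on $n$ suffices for every use of Corollary 9 below.

**Local estimates.** Write $\mathbb E[\phi_i\mid\theta_i]=F_i\circ\theta_i$, where the conditional expectation is over $x$ and $0\le F_i\le K$. For a nonzero $j$-linear form $M=\partial^jP$ with $P\in\mathcal P_i$, we claim that
$$\|F_i^{\le j-1}\|_1\le1+\alpha,\qquad\|F_i^M\|_1\le\beta(\phi_i)+\alpha.\tag{6}$$
The first bound follows from the near-uniformity of $\theta_i(x)$.

For the second, note that $\chi_P$ has order exactly $p$ on the subgroup $H_j$ in (2), because $M\ne0$ and $pM=0$. Let $g$ be uniform on the dual group and let $g_0$ be a fixed representative of its coset modulo $H_j$. By (2),
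$$\|F_i^M\|_1=\mathbb E[F_i(g)G(g)],\qquad G(g)=c(g_0)\overline{\chi_P(g-g_0)},$$
for suitable constants $c(g_0)$ of modulus one. The second factor of $G$ is a uniform $p$-th root of unity independent of the first.

Couple $g$ with a uniform $x\in\mathbb F$ so that $\Pr[g\ne\theta_i(x)]\le\alpha/(4K)$. Then $|\mathbb E[\phi_i(x)G(g)]|\le\beta(\phi_i)$. Both this expectation and $\mathbb E[F_i(g)G(g)]$ are within $\alpha/2$ of
$$\mathbb E[\phi_i(x)G(\theta_i(x))]=\mathbb E[F_i(\theta_i(x))G(\theta_i(x))].$$
This proves (6).

**Expansion.** Write $\phi_i=\sum_{j=0}^{d+2}\phi_i^{(j)}$ as follows.

- The piece $\phi_i^{(0)}$ is the constant $F_i^{\le0}$.
- For $1\le j\le d$, put $\phi_i^{(j)}=(F_i^{\le j}-F_i^{\le j-1})\circ\theta_i$.
- The remainder $\phi_i^\perp$ is $\phi_i^{(d+1)}$ for an ordinary index and $\phi_i^{(d+2)}$ for an exceptional one. The other of these two pieces is zero.

Every piece is real and at most $K$ in absolute value. The average of the product is $\sum_\tau\Lambda_\tau$, where
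$$\Lambda_\tau=\mathbb E_U\prod_i\phi_i^{(\tau_i)}(U_i),\qquad\tau\in\{0,\dots,d+2\}^n.$$
The *level* of $\tau$ is the largest $j\ge1$ that occurs more than $\alpha n$ times in $\tau$, or $0$ if there is none. Terms of level $d+2$ vanish.

**Level $0$.** These terms have at most $(d+2)\alpha n\le k$ nonconstant factors. Their sum $\Lambda^0$ is therefore the same for every coset of the code.

**Level $d+1$.** Let $U'$ be an independent copy of $U$. By independence of the $\phi_i$,
$$\|\Lambda_\tau\|_{L^2}^2=\mathbb E_{U,U'}\prod_i\mathbb E_{\phi_i}\bigl[\phi_i^{(\tau_i)}(U_i)\,\phi_i^{(\tau_i)}(U_i')\bigr].$$
The pair $(U,U')$ is an $(n,k)$-source over the quadratic extension of $\mathbb F$. Apply Lemma 10 with $\lceil\alpha n\rceil$ indices at which $\tau_i=d+1$. By (5), the right side is at most $K^{2n}\zeta^{\alpha n}$. The sum of all terms of this level thus has norm at most $\beta_0^n\le\Pi$.

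**Level $j\in[1,d]$.** Group the terms by $J=\{i:\tau_i>j\}$ and by $\tau_J$. Here $|J|\le(d+1)\alpha n$. The sum of one group is
$$\sum_M\mathbb E_U\Bigl[\prod_{i\in J}\phi_i^{(\tau_i)}(U_i)\prod_{i\notin J}F_i^{M_i}(\theta_i(U_i))\Bigr].$$
The sum is over tuples $M=(M_i)_{i\notin J}$ of $j$-linear forms arising from the groups, with weight greater than $\alpha n$.

Condition on $U_J$ and bound the first product by $K^{|J|}$. Apply Corollary 9 to the remaining source, whose length is $n'\ge n/2$. The resulting set $\mathcal A_j$ depends neither on $U_J$ nor on the realizations of the $\phi_i$.

Expanding in characters, the terms with $M\notin\mathcal A_j$ contribute at most $(2^{b-C}K)^{n'}\le\Pi$ in total. Each of the at most $2^{\alpha n}$ remaining tuples has weight greater than $k-|J|$. By part 2 of Corollary 9 and (6), its contribution is at most
$$2^{2d\alpha n}(1+\alpha)^n\prod_{i:\,M_i\ne0}(\beta(\phi_i)+\alpha).$$
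By independence, the last product has $L^2$ norm at most $(1+\alpha/\beta_0)^n\beta_0^{-|J|}\Pi$.

There are at most $d\,2^{h((d+1)\alpha)n}(d+1)^{(d+1)\alpha n}$ choices of $(j,J,\tau_J)$. Collecting the estimates gives, for large $n$,
$$\Bigl\|\mathbb E_U\prod_i\phi_i(U_i)-\Lambda^0\Bigr\|_{L^2}\le2^{\varepsilon(\alpha)n}\Pi,$$
where $\varepsilon(\alpha)\to0$ as $\alpha\to0$ with $R,\beta_0,K$ fixed.

This holds for every coset, with the same $\Lambda^0$. Averaging over all cosets gives the same bound for $\prod_i\mathbb E_x\phi_i-\Lambda^0$. The triangle inequality finishes the proof, since $\alpha$ is arbitrarily small. ∎

### D. Security Analysis

The shares can be arbitrarily long, so even a very unlikely event could carry much information. The truncation below therefore bounds the relative entropy of the discarded part as well as its probability.

*Proof of the upper bound in Theorem 2.* **Reduction to a source.** We may assume $B\ge\log p$. Put $B'=2B/R$. Fewer than $RN/2$ honest users have $\mu_i>B'$, and each has $\delta_p(\mu_i)=1$. Declare them to be colluding. This only helps the adversary, leaves $\Delta$ unchanged, and keeps $t-t'\ge RN/2$.

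Put $n=N-t'$, $k=t-t'-1$ and $\beta_0=\delta_p(1/B)$. For large $N$ we have $k\ge Rn/3$. Let $\Pi$ be the product of the $k$ largest $\delta_p(\mu_i)$, so that $\beta_0^n\le\Pi\le\Delta/\beta_0$.

Let $V$ denote the colluding shares and $Z$ the outputs of the honest channels. Let $Q=\prod_iQ_i$, where $Q_i$ is the output law of $W_i$ on a uniform input. Since $V$ is independent of $S$,
$$I(S;\mathbf Z)=I(S;Z\mid V)\le\max_{s,v}D(P_{Z\mid s,v}\,\|\,Q).$$
It therefore suffices to bound $D(P_Z\|Q)$ when the input $U$ is an $(n,k)$-source.

Put $\phi_i(x)=W_i(Z_i\mid x)/Q_i(Z_i)$. Under $Q$, these are independent random functions with $\mathbb E_x\phi_i=1$. The true law of $(U,Z)$ has density $\prod_i\phi_i(U_i)$ relative to $P_U\times Q$.

**Large likelihood ratios.** Fix $0<\alpha<R/10$ and put $m=\lceil\alpha n\rceil$. Choose $K$ so large that $\kappa=(B'+1)/\log K$ satisfies $\kappa\le\alpha^2$ and $2\kappa^\alpha\le\beta_0^2/4$. Call $i$ *heavy* if $\phi_i(U_i)>K$.

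Since $-u\log u\le1$, under the true law we have $\mathbb E\log^+\phi_i(U_i)\le\mu_i+1$. So $i$ is heavy with probability at most $\kappa$. Let $\mathcal B$ be the event that at least $m$ indices are heavy, and let $\pi$ be its probability. Any $k$ of the pairs $(U_i,Z_i)$ are independent. Union bounds give
$$\pi\le2^n\kappa^m,\qquad\mathbb E[\mathbf 1_{\mathcal B}\log^+\phi_i(U_i)]\le2^n\kappa^{m-1}(B'+1).$$
By data processing from $(U,Z)$ to $Z$, for large $n$,
$$\pi D(P_{Z\mid\mathcal B}\|Q)\le\pi\log\frac1\pi+n2^n\kappa^{m-1}(B'+1)\le\beta_0^{2n}\le\Pi^2.\tag{7}$$

**The main part.** Put $\phi_i^\flat=\phi_i\mathbf 1[\phi_i\le K]$ and $\phi_i^\sharp=\phi_i-\phi_i^\flat$. The density of $P_{Z\mid\mathcal B^c}$ relative to $Q$ is $L/(1-\pi)$, where
$$L=\sum_{|J|<m}\mathbb E_U\Bigl[\prod_{i\in J}\phi_i^\sharp(U_i)\prod_{i\notin J}\phi_i^\flat(U_i)\Bigr].$$
Define $L_*$ by the same formula with $U$ uniform on $\mathbb F^n$. Then $0\le L_*\le1$ and $\mathbb E_Q(1-L_*)\le2^n\kappa^m$. Hence $\|1-L_*\|_{L^2}\le\Pi$.

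The variable $\mathbb E_x\phi_i^\sharp$ lies in $[0,1]$ and has mean at most $\kappa\le\alpha^2$ under $Q$. Since $\beta(\phi_i^\flat)\le\beta(\phi_i)+\mathbb E_x\phi_i^\sharp$, Lemma 5 gives
$$\|\beta(\phi_i^\flat)\|_{L^2}\le\min\{1,\delta_p(\mu_i)+\alpha\}.$$

For each $J$, fix $Z_J$ and $U_J$, and apply Proposition 12 to the functions $\phi_i^\flat$ with $i\notin J$. Then average over the uniform vector $U_J$ with the weights $\prod_{i\in J}\phi_i^\sharp(U_i)$. These weights are nonnegative and have mean at most one. Minkowski's inequality, followed by summation over $J$, gives
$$\|L-L_*\|_{L^2}\le2^{h(\alpha)n}\,2^{o(n)}(1+\alpha/\beta_0)^n\beta_0^{-m}\,\Pi.$$
Thus, for large $n$, $\|L-1\|_{L^2}\le2^{\varepsilon'(\alpha)n}\Pi$, where $\varepsilon'(\alpha)\to0$ as $\alpha\to0$.

Now use the convexity of relative entropy, the inequality $D\le\log(1+\chi^2)$, and (7):
$$D(P_Z\|Q)\le\log\bigl(1+4\|L-1\|_{L^2}^2\bigr)+\Pi^2\le\log\bigl(1+8\|L-1\|_{L^2}^2+\Pi^2\bigr).$$
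The last step uses $2^u\le1+u$ for $u\in[0,1]$. Since $\alpha$ is arbitrarily small, the theorem follows. ∎

**Corollary 13.** *Fix $p$, $R>0$ and $\mu>0$. Suppose that $t-t'\ge RN$ and that every honest user has budget $\mu$.*

1. *If $\mu<\log p$, then $\eta^*_{\rm MIS}=\delta_p(\mu)^{2(t-t')}2^{o(N)}$, which is exponentially small. For all channels within the budget, $\eta_{\rm SS}\le\eta_{\rm DS}\le\delta_p(\mu)^{t-t'}2^{o(N)}$.*
2. *If $\mu\ge\log p$, then $\log p\le\eta^*_{\rm MIS}\le o(N)$.*

*Proof.* Combine Theorem 2 with Lemma 3. For $\mu\ge\log p$, the attack of Proposition 4 with noiseless channels reveals $\operatorname{Tr}(S)$. ∎

**Remark 1.** Part 1 requires no noise. In characteristic $2$, let each user reveal any Boolean function of its share that equals $1$ on at most $49\%$ of the field. The budget is $h(0.49)<1$, so the secret is exponentially well hidden at every constant rate, for large $N$. At $50\%$, a bit of the secret can be recovered exactly.

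**Remark 2.** Part 2 shows that, in fixed characteristic and at constant rate, the bound $(N-t')\mu$ of [2] has the wrong order of growth even for fixed budgets that break the scheme.

## V. Conclusion

We determined how much statistical leakage Shamir's scheme tolerates in fixed characteristic at linear thresholds. The critical budget is $\log_2p$ bits per share. Below it, the leakage from all $N$ shares has the same worst-case exponent as the leakage from one recovery equation. In characteristic $2$, this gives the exponential dependence on the threshold suggested in [2], for the whole secret, every prior and all channels within the budget.

Several questions remain. Theorem 1 and Lemma 11 are qualitative, so the proof gives no concrete value of $N$ at which security begins, and an explicit error term would be useful. The proof also needs $p$ and the rate to be fixed. It is natural to ask for the corresponding exponent when $p$ grows with $N$, and for the smallest threshold $t=o(N)$ at which a fixed budget is still tolerated.

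## References

[1] A. Shamir, "How to share a secret," *Commun. ACM*, 1979.

[2] U. Gupta and H. Mahdavifar, "Bounds on the statistical leakage-resilience of Shamir's secret sharing," arXiv:2405.04622.

[3] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, 1973.

[4] V. Guruswami and M. Wootters, "Repairing Reed–Solomon codes," *IEEE Trans. Inf. Theory*, 2017.

[5] S. Lovett, "The analytic rank of tensors and its applications," *Discrete Analysis*, 2019.

[6] T. Tao and T. Ziegler, "The inverse conjecture for the Gowers norm over finite fields in low characteristic," *Ann. Comb.*, 2012.

[7] H. Hatami, P. Hatami and S. Lovett, "General systems of linear forms: equidistribution and true complexity," *Adv. Math.*, 2016. Numbering follows arXiv:1403.7703.

[8] M. Bellare, S. Tessaro and A. Vardy, "Semantic security for the wiretap channel," CRYPTO 2012.

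[9] J. Béguinot, W. Cheng, S. Guilley, Y. Liu, L. Masure, O. Rioul and F.-X. Standaert, "Removing the field size loss from Duc et al.'s conjectured bound for masked encodings," IACR ePrint 2022/1738.

[10] V. Jog and V. Anantharam, "The entropy power inequality and Mrs. Gerber's lemma for groups of order $2^n$," *IEEE Trans. Inf. Theory*, 2014.

[11] F. Benhamouda, A. Degwekar, Y. Ishai and T. Rabin, "On the local leakage resilience of linear secret sharing schemes," *J. Cryptology*, 2021.

[12] O. Klein and I. Komargodski, "New bounds on the local leakage resilience of Shamir's secret sharing scheme," IACR ePrint 2023/805.

[13] H. H. Nguyen, "Local leakage resilience of Shamir secret sharing: Below half threshold rate," arXiv:2610.17711.

[14] Y. Sun and M. Wootters, "Improved local leakage resilience of Shamir secret sharing and worst-case optimal polynomial intersection," arXiv:2610.12357.

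[15] C. Zhang, X. Wang and X. Kong, "Shamir's secret sharing is locally leakage resilient at any positive reconstruction rate," arXiv:2612.37095.

[16] H. K. Maji, H. H. Nguyen, A. Paskin-Cherniavsky and X. Ye, "Constructing leakage-resilient Shamir's secret sharing: Over composite order fields," EUROCRYPT 2024.

[17] W. Kim, S. Kruglik, G. Luo and H. M. Kiah, "Robust repair of Reed–Solomon codes," arXiv:2606.05573.

[18] S. Lin and E. J. Weldon, "Long BCH codes are bad," *Inf. Control*, 1967.

[19] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, 1962.

[20] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[21] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," SODA 2012.
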